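\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newcommand\NN{\mathbb{N}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\cF{\mathcal{F}}
\newcommand\cM{\mathcal{M}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Rapid mixing and difference sets of fibers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 05C81, Secondary: 52B20, 11P70}
\keywords{Fiber graphs, Markov bases, expander graphs, doubling constant}

\begin{abstract}
The best spectral gap that a set of moves can achieve on the lattice
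points $\cF$ of a polytope is compared with the doubling constant
$K=|\cF-\cF|/|\cF|$. The walks considered draw a move from a fixed
symmetric distribution and reject it when it leaves $\cF$. Using all
differences as moves gives the gap $1/K$. It is shown that in fixed
dimension $r\ge3$, no choice of moves gives more than a constant times
$K^{-1/(2^{r-2}-1)}$, and that this exponent is best possible.
Consequently, a sequence of fibers of arbitrary matrices can be made an
expander if and only if its doubling constants are bounded. A sequence
of bounded dimension can be made rapidly mixing if and only if they are
polylogarithmic in the size of the fibers. When moves may be weighted,
the best gap is determined up to a factor that depends only on the
dimension.
\end{abstract}
\maketitle

\section{Introduction}

The method of Diaconis and Sturmfels~\cite{DS} samples from a
\emph{fiber} $\cF_{A,b}:=\{u\in\NN^d:Au=b\}$ of an integer matrix by
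adding random moves to the current point. More generally, let
$\cF\subset\ZZ^d$ be \emph{normal}, that is, the set of all lattice
points of a polytope, and let $\cM\subset\ZZ^d$ be finite and non-empty.
The \emph{simple walk} on the \emph{fiber graph} $\cF(\cM)$ draws
$m\in\pm\cM$ uniformly and goes from $u$ to $u+m$, unless this point is
outside of $\cF$. If the graph is connected, $\cM$ is a \emph{Markov
basis} for $\cF$.

Windisch~\cite{W} proved that a fixed Markov basis does not mix rapidly
when the polytope is dilated. He then enlarged the basis until the fiber
graph is complete, which gives expanders if the number of moves stays
proportional to the size of the fiber. Stanley and Windisch~\cite{SW}
showed that this construction applies along rays of right-hand sides,
and Engstr\"om~\cite{E} obtained expanders from the zig-zag product.
These constructions keep the matrix fixed, and Engstr\"om points out
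that useful statements are hard to make once it varies.

The smallest symmetric set of moves that contains all differences is
$\cF-\cF$. Its spectral gap is the reciprocal of the \emph{doubling
constant}
\[
K(\cF):=\frac{|\cF-\cF|}{|\cF|}.
\]
This walk is slow when $K(\cF)$ is large, because nearly all moves are
rejected. We ask how much can be gained by a better choice of moves. In
particular, is there a sequence of fibers on which some Markov bases
expand although the complete graphs do not? Our main result gives the
exact order of the largest possible gain in every fixed dimension. Here
$\gamma$ denotes one minus the second largest eigenvalue modulus.

\begin{thm}\label{t:Main}
For every $r\ge3$ there are $c_r,C_r>0$ such that the following holds.
\begin{enumerate}
\item If $\cF$ is normal with $1\le\dim(\cF)\le r$, then for every set
of moves $\cM$,
\[
\gamma(\cF(\cM))\le C_r\cdot K(\cF)^{-1/(2^{r-2}-1)}.
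\]
The same bound holds when the moves are drawn from any symmetric
distribution with finite support.
\item There are fibers $\cF$ of dimension $r$ with $K(\cF)$ arbitrarily
large, and Markov bases $\cM$ for them, such that
$\gamma(\cF(\cM))\ge c_r\cdot K(\cF)^{-1/(2^{r-2}-1)}$.
\end{enumerate}
\end{thm}

In dimension at most two, $K(\cF)$ is bounded
(Proposition~\ref{p:Doubling}). Thus the complete graph is optimal up to
a constant factor in dimensions up to three, and in no higher dimension.
In dimension four, for instance, its relaxation time $1/\gamma$ can be
of the order of the cube of the best one, but no larger. Together with
the bound $\gamma\le1/\dim(\cF)$ (Proposition~\ref{p:Dimension}), the
theorem tells us on which fibers an adaptation of the moves can succeed.

\begin{cor}\label{c:Characterization}
Let $(\cF_i)_{i\in\NN}$ be normal sets with at least two elements each,
for instance fibers of arbitrary matrices.
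\begin{enumerate}
\item There are moves $\cM_i$ such that $(\cF_i(\cM_i))_{i\in\NN}$ is an
expander if and only if $K(\cF_i)$ is bounded. In this case,
$\dim(\cF_i)$ is bounded as well.
\item Assume that $\dim(\cF_i)$ is bounded. There are moves $\cM_i$ such
that $(\cF_i(\cM_i))_{i\in\NN}$ is rapidly mixing if and only if
$K(\cF_i)\le p(\log|\cF_i|)$ for some $p\in\QQ_{\ge0}[t]$ and all $i$.
\end{enumerate}
In both cases, $\cM_i=\cF_i-\cF_i$ works whenever any choice does.
\end{cor}

An obvious obstruction to fast mixing is a cut which no single move
crosses often. It is measured by
\[
\beta(\cF):=\min_{\substack{U\subset\cF\\0<2|U|\le|\cF|}}\ 
\max_{m\in\ZZ^d}\frac{|(U+m)\cap(\cF\setminus U)|}{|U|}.
\]
For weighted moves in fixed dimension, there is no other obstruction.

\begin{thm}\label{t:Optimal}
For every $r\ge1$ there is $c'_r>0$ such that every normal set $\cF$
with $1\le\dim(\cF)\le r$ satisfies
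\[
c'_r\cdot\beta(\cF)\le\sup_\mu\gamma(\cF,\mu)\le2\beta(\cF),
\]
where $\mu$ runs over the symmetric distributions of moves with finite
support.
\end{thm}

Optimizing a spectral gap over weights is the fastest mixing problem
of~\cite{BDX}, with the extra constraint that parallel edges of equal
length have equal weight. Outside the setting of polytopes, Gowers and
Janzer~\cite{GJ} discuss how sets that induce many edges in an abelian
Cayley graph can fail to have small doubling. Our proof uses convexity
throughout. Its tools are classical: Macbeath regions~\cite{M}, lattice
point counts in symmetric convex sets~\cite[Chapter~3]{TV}, and the
midpoint argument modulo two that is familiar from Doignon's
theorem~\cite{Do}. The constants it gives grow very quickly with $r$.
Walks whose proposals depend on the current point, like the heat-bath
walk of~\cite{SW}, are not covered.

\subsection*{Conventions and Notation}
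We write $[n]:=\{1,\dots,n\}$. The dimension of a set is that of its
affine hull, and all matrices satisfy $\ker_\ZZ(A)\cap\NN^d=\{0\}$. As
in~\cite{W}, a sequence $(\cF_i(\cM_i))_{i\in\NN}$ with gaps $\gamma_i$
is an \emph{expander} if $\inf_i\gamma_i>0$, and it is \emph{rapidly
mixing} if $\gamma_i\ge1/p(\log|\cF_i|)$ for some $p\in\QQ_{\ge0}[t]$.
We write $a\lesssim a'$ if $a\le Ca'$ for a constant $C$ that depends
only on $r$, and $a\asymp a'$ if $a\lesssim a'\lesssim a$.

\section{Markov chains with arbitrary moves}

In this section, $\cF\subset\ZZ^d$ is finite with $|\cF|\ge2$.

\begin{defn}
Let $\mu$ be a probability distribution on $\ZZ^d$ with finite support
and $\mu(m)=\mu(-m)$ for all $m$. The \emph{$\mu$-walk} on $\cF$ goes
from $u\in\cF$ to $v\in\cF\setminus\{u\}$ with probability $\mu(v-u)$,
and stays at $u$ with the remaining probability. If $\lambda$ is the
second largest eigenvalue modulus of its transition matrix, then
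$\gamma(\cF,\mu):=1-\lambda$ is its \emph{gap}.
\end{defn}

The simple walk on $\cF(\cM)$ is the case where $\mu$ is uniform on
$\pm\cM$. The transition matrix is symmetric. Hence every
$f:\cF\to\RR$ with mean $\bar f$ satisfies
\begin{equation}\label{e:Poincare}
\gamma(\cF,\mu)\sum_{u\in\cF}(f(u)-\bar f)^2\le
Q_\mu(f):=\frac12\sum_{u,v\in\cF}\mu(v-u)(f(u)-f(v))^2.
\end{equation}
If all holding probabilities are at least $\frac12$, then all
eigenvalues are non-negative, and $\gamma(\cF,\mu)$ is the largest
constant for which \eqref{e:Poincare} holds.

\begin{remark}\label{r:Complete}
For $\cM=\cF-\cF$, the transition matrix is
$|\cM|^{-1}J+(1-K(\cF)^{-1})I$, where $J$ is the all-ones matrix. Its
gap is $1/K(\cF)$. This is the computation of~\cite[Section~4]{W}.
\end{remark}

\begin{lemma}\label{l:Cut}
Every $\mu$-walk on $\cF$ satisfies $\gamma(\cF,\mu)\le2\beta(\cF)$.
\end{lemma}
\begin{proof}
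Let $0<2|U|\le|\cF|$ and let $f$ be the indicator function of $U$. The
left-hand side of \eqref{e:Poincare} is at least
$\gamma(\cF,\mu)|U|/2$, and the right-hand side equals
$\sum_m\mu(m)|(U+m)\cap(\cF\setminus U)|$.
\end{proof}

\begin{remark}\label{r:Coordinates}
An injective affine map on the affine hull of $\cF$ that sends $\cF$ to
lattice points preserves $K$, $\beta$, and the gaps that can be
achieved. We use this in two ways. First, by choosing coordinates on the
lattice points of its affine hull, we can regard a normal set of
dimension at most $r$ as a normal subset of $\ZZ^r$. Second, a normal
set $\cF\subset\NN^r$ can be regarded as a fiber. To see this, write
$\conv(\cF)=\{x\ge0:Dx\le b\}$ with integral $D$ and $b$. Then
$x\mapsto(x,b-Dx)$ maps $\cF$ onto $\cF_{A,b}$ for $A=(D\ \ I)$.
\end{remark}

\section{Slow mixing in fixed dimension}\label{s:Fixed}

Throughout this section, $r\ge2$ and $\cF\subset\ZZ^r$ is normal with
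$|\cF|\ge2$. We first cut $\cF$ into pieces, each of which resembles the
set of lattice points of a symmetric convex set
(Proposition~\ref{p:Pieces}). If some walk is fast, then any two pieces
are joined by a path of pieces in which neighbors overlap well after a
translation. Each step of the path costs a factor of order $1/\gamma$ in
the size of the difference set (Lemma~\ref{l:PathCost}). Finally, a count
modulo two shows that at most $2^{r-2}-1$ steps have to be paid for.

A \emph{body} is a non-empty compact convex set $B\subset\RR^r$ with
$B=-B$. It need not be full-dimensional. The following estimates are
standard, and we include their short proofs.

\begin{lemma}\label{l:Bodies}
Let $B,B',B''$ be bodies with sets of lattice points $S,S',S''$.
\begin{enumerate}
\item For $t\ge1$ and $a\in\RR^r$, the lattice points of $a+tB$ are
covered by at most $(2t+1)^r$ lattice translates of $S$.
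\item $|(S+m)\cap S'|\lesssim|S\cap S'|$ for all $m\in\ZZ^r$.
\item $|S+S'|\asymp|S|\cdot|S'|/|S\cap S'|$.
\item $|S\cap S'|\cdot|S'\cap S''|\lesssim|S'|\cdot|S\cap S''|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), choose a maximal set $Z$ of lattice points of $a+tB$ such that
no two distinct ones have their difference in $B$. The sets $z+\frac12B$
with $z\in Z$ are disjoint and lie in $a+(t+\frac12)B$. Comparing volumes
of dimension $\dim(B)$ gives $|Z|\le(2t+1)^r$. By maximality, $Z+S$
contains all lattice points of $a+tB$.

Any two points of $(S+m)\cap S'$ differ by an element of $2(B\cap B')$,
so (b) follows from (a).

By (b), an element of $S+S'$ has $\lesssim|S\cap S'|$ representations as
a sum from $S\times S'$. This is the lower bound in (c). On the other
hand, $s+s'=(s+g)+(s'-g)$ for all $g\in S\cap S'$. Hence
$|S+S'|\cdot|S\cap S'|\le|2B\cap\ZZ^r|\cdot|2B'\cap\ZZ^r|$, and (a) gives
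the upper bound.

For (d), apply (c) to the bodies $B\cap B'$ and $B'\cap B''$. Their sum
lies in $2B'$ and their intersection lies in $B\cap B''$.
\end{proof}

\begin{defn}
Let $P:=\conv(\cF)\subset\RR^r$. For $x\in\cF$, set
\[
B_x:=(P-x)\cap(x-P),\qquad S_x:=\tfrac1{2r}B_x\cap\ZZ^r,\qquad
V_x:=\operatorname{span}_\RR(S_x).
\]
\end{defn}

The \emph{Macbeath region} $x+B_x$ is the largest translate of a body
that is centered at $x$ and lies in $P$. Normality gives
$x+S_x\subseteq\cF$.

\begin{prop}\label{p:Pieces}
There are a set $X\subseteq\cF$ and a partition
$\cF=\bigsqcup_{x\in X}\cF_x$ such that
\begin{enumerate}
\item $\cF_x$ contains $x+S_x$ and is covered by $\lesssim1$ lattice
translates of $S_x$, and
\item $x-y\notin2\ZZ^r+V_x+V_y$ for all distinct $x,y\in X$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $q:=r+1$ and let $T$ be a non-empty intersection of $\cF$ with a
coset of $q\ZZ^r$. Let $k:=\dim(T)$ and choose $x_0,\dots,x_k\in T$ that
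span a simplex of maximal $k$-dimensional volume. Every $u\in T$ is of
the form $x_0+\sum_i\lambda_i(x_i-x_0)$. Here $|\lambda_i|\le1$, because
replacing $x_i$ by $u$ multiplies the volume by $|\lambda_i|$. The point
\[
x:=\tfrac1q\bigl((q-k)x_0+x_1+\dots+x_k\bigr)
\]
is integral and lies in $P$, so $x\in\cF$. Since $q-k\ge1$, the points
$x\pm\frac1q(x_i-x_0)$ lie in $P$ as well. Thus $x_i-x_0\in qB_x$, and
$T\subseteq x_0+rqB_x$. Let $X$ be the set of points $x$ obtained from
all cosets. Then $|X|\le q^r$, and for $t=rq$,
\begin{equation}\label{e:Cover}
\text{$\cF$ is covered by at most $q^r$ translates of bodies $tB_x$ with
$x\in X$.}
\end{equation}

Suppose that distinct $x,y\in X$ violate (b). Then
$\frac12(x+y)\in\ZZ^r+V_x+V_y$. Choose a basis $v_1,\dots,v_l$ of
$V_x+V_y$ from $S_x\cup S_y$. Since the $v_i$ are integral, we can write
\[
\tfrac12(x+y)=z+\sum_{i=1}^l\lambda_iv_i
\quad\text{with $z\in\ZZ^r$ and $|\lambda_i|\le\tfrac12$.}
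\]
Each $v_i$ lies in $\frac1{2r}(B_x+B_y)$, so the sum on the right lies
in $\frac14(B_x+B_y)$. Hence
\[
z+\tfrac14(B_x+B_y)\subseteq\tfrac12(x+B_x)+\tfrac12(y+B_y)\subseteq P.
\]
It follows that $z\in\cF$ and $B_x\cup B_y\subseteq4B_z$. Replacing $x$
and $y$ by $z$, and $t$ by $4t$, preserves \eqref{e:Cover} and decreases
$|X|$. After fewer than $q^r$ replacements, (b) holds and still
$t\lesssim1$.

By \eqref{e:Cover} and Lemma~\ref{l:Bodies}(a), $\cF$ is now covered by
$\lesssim1$ lattice translates of the sets $S_x$ with $x\in X$. The sets
$x+S_x$ are pairwise disjoint by (b). Put $x+S_x$ into $\cF_x$, and
assign each remaining point to some $x$ for which one of these
translates of $S_x$ contains it.
\end{proof}

We fix such a partition. Its second property limits the number of
pieces.

\begin{lemma}\label{l:Parity}
We have $\sum_{x\in X}2^{\dim(V_x)}\le2^r$. Moreover, let $V$ be a plane
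spanned by lattice vectors and let $Y\subseteq X$. If $V\subseteq
V_x+V_y$ for all distinct $x,y\in Y$, then $|Y|\le2^{r-2}$.
\end{lemma}
\begin{proof}
If a subspace $W$ is spanned by lattice vectors, then $W\cap\ZZ^r$ is a
direct summand of $\ZZ^r$. Its image $\overline W$ in $(\ZZ/2\ZZ)^r$ thus
has $2^{\dim(W)}$ elements. By Proposition~\ref{p:Pieces}(b), the cosets
$x+\overline{V_x}$ for $x\in X$ are pairwise disjoint, and so are the
cosets $x+\overline V$ for $x\in Y$.
\end{proof}

In particular, $|X|\le2^r$. For $x,y\in X$, let $n(x):=|S_x|$ and
$\omega(x,y):=|S_x\cap S_y|\ge1$. Proposition~\ref{p:Pieces}(a) and
Lemma~\ref{l:Bodies}(b,c) give $n(x)\le|\cF_x|\lesssim n(x)$ and
\begin{equation}\label{e:Pieces}
\max_m|(\cF_x+m)\cap\cF_y|\lesssim\omega(x,y),\qquad
|\cF_x-\cF_y|\lesssim\frac{n(x)n(y)}{\omega(x,y)}.
\end{equation}

\begin{defn}
Let $\theta$ be the largest number in $(0,1]$ such that for all
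partitions $X=Y\sqcup Y'$ into non-empty sets,
\begin{equation}\label{e:Theta}
\max_{x\in Y,\,y\in Y'}\omega(x,y)\ge
\theta\cdot\min\Bigl\{\max_{x\in Y}n(x),\max_{y\in Y'}n(y)\Bigr\}.
\end{equation}
A \emph{wide path} is a sequence $z_0,\dots,z_k$ of distinct points of
$X$ such that for all $j\in[k]$,
\begin{equation}\label{e:Wide}
\omega(z_{j-1},z_j)\ge
\theta\cdot\min\Bigl\{\max_{l<j}n(z_l),\max_{l\ge j}n(z_l)\Bigr\}.
\end{equation}
\end{defn}

The reverse of a wide path is wide as well.

\begin{lemma}\label{l:Theta}
Every $\mu$-walk on $\cF$ satisfies
$\gamma(\cF,\mu)\le2\beta(\cF)\lesssim\theta$.
\end{lemma}
\begin{proof}
The first inequality is Lemma~\ref{l:Cut}. Since $\beta(\cF)\le1$, we
may assume that $\theta<1$, so that equality holds in \eqref{e:Theta}
for some partition. Let $U$ and $U'$ be the unions of the pieces indexed
by $Y$ and $Y'$, named so that $|U|\le|U'|$. By \eqref{e:Pieces},
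\[
\beta(\cF)|U|\le\max_m|(U+m)\cap U'|\lesssim
\max_{x\in Y,\,y\in Y'}\omega(x,y)\le\theta|U|.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:WidePaths}
Any two distinct points of $X$ are the ends of a wide path
$z_0,\dots,z_k$ with $\dim(V_{z_i})\ge2$ for $0<i<k$.
\end{lemma}
\begin{proof}
Take a spanning tree of maximal weight in the complete graph on $X$ with
edge weights $\omega$. Deleting an edge of the tree splits $X$ into two
parts, and this edge has maximal weight among all edges between them. By
\eqref{e:Theta}, every path in the tree is wide.

Now take a shortest wide path between the two given points, and suppose
that $\dim(V_{z_i})\le1$ for an inner point $z_i$. The sets
$S_{z_{i-1}}\cap S_{z_i}$ and $S_{z_i}\cap S_{z_{i+1}}$ consist of the
lattice points of two symmetric segments on one line, so one contains
the other. Therefore
\begin{align*}
\omega(z_{i-1},z_{i+1})&\ge
\min\{\omega(z_{i-1},z_i),\omega(z_i,z_{i+1})\}\\
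&\ge\theta\cdot\min\Bigl\{\max_{l<i}n(z_l),\max_{l>i}n(z_l)\Bigr\}.
\end{align*}
Deleting $z_i$ does not increase the right-hand side of \eqref{e:Wide}
for the other edges. It thus yields a shorter wide path, a
contradiction.
\end{proof}

The next estimate allows us to stop at any point of a path. This is
what saves the last step in the proof of the sharp exponent.

\begin{lemma}\label{l:PathCost}
Let $x=z_0,\dots,z_k=y$ be a wide path. Then for all $i\in[k]$,
\[
n(x)n(y)\lesssim\theta^{-i}\cdot|\cF|\cdot\omega(x,z_i).
\]
\end{lemma}
\begin{proof}
Write $\omega_j:=\omega(z_{j-1},z_j)$. Set $N_l:=n(z_l)$ for $l<i$ and
$N_i:=n(y)$, and let $N_a$ be the largest of $N_0,\dots,N_i$. By
\eqref{e:Wide}, we have $\omega_j\ge\theta N_{j-1}$ for $1\le j\le a$
and $\omega_j\ge\theta N_j$ for $a<j\le i$. Since $N_a\le|\cF|$,
\[
N_0\cdots N_i\le\theta^{-i}\cdot|\cF|\cdot\omega_1\cdots\omega_i.
\]
Lemma~\ref{l:Bodies}(d) gives $\omega(x,z_l)\,\omega_{l+1}\lesssim
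n(z_l)\,\omega(x,z_{l+1})$ for $0<l<i$. As $i<2^r$, multiplying these
inequalities gives
$\omega_1\cdots\omega_i\lesssim N_1\cdots N_{i-1}\cdot\omega(x,z_i)$.
The claim follows after cancelling $N_1\cdots N_{i-1}$.
\end{proof}

\begin{prop}\label{p:Doubling}
We have $K(\cF)\lesssim\theta^{-(2^{r-2}-1)}$. In particular, $K(\cF)$
is bounded by an absolute constant if $r=2$.
\end{prop}
\begin{proof}
Let $e:=2^{r-2}-1$. Since $\cF-\cF$ is the union of at most $4^r$ sets
$\cF_x-\cF_y$, it suffices by \eqref{e:Pieces} to show that for all
$x,y\in X$,
\begin{equation}\label{e:Goal}
n(x)n(y)\lesssim\theta^{-e}\cdot|\cF|\cdot\omega(x,y).
\end{equation}
If $x=y$ or $\dim(V_x+V_y)\le1$, then one of $S_x$ and $S_y$ contains
the other. So $\omega(x,y)=\min\{n(x),n(y)\}$ and \eqref{e:Goal} holds.
Otherwise, let $x=z_0,\dots,z_k=y$ be a path as in
Lemma~\ref{l:WidePaths}. If $k\le e$, then \eqref{e:Goal} is
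Lemma~\ref{l:PathCost} with $i=k$.

Assume now that $k\ge2^{r-2}$. By Lemma~\ref{l:Parity},
\[
4(k-1)+2^{\dim(V_x)}+2^{\dim(V_y)}\le2^r.
\]
This forces $k=2^{r-2}$ and $\dim(V_x),\dim(V_y)\le1$. Thus $V_x$ and
$V_y$ are distinct lines, and they span a plane $V$. If $V\subseteq
V_{z_i}$ for all inner points, then the $2^{r-2}+1$ points of the path
contradict the second part of Lemma~\ref{l:Parity}. Hence there is
$0<i<k$ such that $V_{z_i}$ does not contain both lines. After possibly
reversing the path, $V_x\not\subseteq V_{z_i}$. Then $S_x\cap
S_{z_i}=\{0\}$, so $\omega(x,z_i)=1\le\omega(x,y)$. Since $i\le k-1=e$,
Lemma~\ref{l:PathCost} gives \eqref{e:Goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Main}(a)]
By Remark~\ref{r:Coordinates}, we may assume that $\cF\subset\ZZ^r$.
Lemma~\ref{l:Theta} and Proposition~\ref{p:Doubling} give
$\gamma(\cF,\mu)\lesssim\theta\lesssim K(\cF)^{-1/(2^{r-2}-1)}$.
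\end{proof}

\section{Constructing the fastest walks on fibers}

The complete graph gives the same weight to every difference. The
partition from Section~\ref{s:Fixed} suggests giving the same weight to
every pair of pieces instead. This turns out to be optimal up to a
constant.

\begin{proof}[Proof of Theorem~\ref{t:Optimal}]
The upper bound is Lemma~\ref{l:Cut}. For the lower bound, we may assume
that $r\ge2$ and $\cF\subset\ZZ^r$. Let $\mu_{x,y}$ be the uniform
distribution on $\cF_y-\cF_x$, let $\delta_0$ be the point mass at $0$,
and set
\[
\mu:=\frac12\delta_0+\frac1{2|X|^2}\sum_{x,y\in X}\mu_{x,y}.
\]
This distribution is symmetric. By \eqref{e:Pieces}, we have
$\mu(v-u)\gtrsim\omega(x,y)/(n(x)n(y))$ for $u\in\cF_x$ and $v\in\cF_y$.
Let $f:\cF\to\RR$, and let $D(x,y)^2$ be the mean of $(f(u)-f(v))^2$
over $\cF_x\times\cF_y$. Then
\begin{equation}\label{e:Block}
\omega(x,y)\cdot D(x,y)^2\lesssim Q_\mu(f)\quad\text{for all $x,y\in X$.}
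\end{equation}
Minkowski's inequality, applied to independent uniform points of three
pieces, shows that $D$ satisfies the triangle inequality.

Choose $x_0\in X$ with $n(x_0)$ maximal. For $x\ne x_0$, every edge of a
wide path from $x$ to $x_0$ has weight at least $\theta n(x)$, and there
are fewer than $2^r$ edges. Hence
\[
\theta\,n(x)\cdot D(x,x_0)^2\lesssim Q_\mu(f).
\]
For $x=x_0$, this follows directly from \eqref{e:Block}. If $a$ is the
mean of $f$ on $\cF_{x_0}$, then by Jensen's inequality,
\[
\sum_{u\in\cF}(f(u)-\bar f)^2\le\sum_{u\in\cF}(f(u)-a)^2
\le\sum_{x\in X}|\cF_x|\cdot D(x,x_0)^2\lesssim\theta^{-1}Q_\mu(f).
\]
Since $\mu(0)\ge\frac12$, this gives $\gamma(\cF,\mu)\gtrsim\theta$, and
$\theta\gtrsim\beta(\cF)$ by Lemma~\ref{l:Theta}.
\end{proof}

To show that the exponent in Theorem~\ref{t:Main} is sharp, we need
$2^{r-2}$ pieces whose shapes change slowly along a path. We place
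rectangles of equal area over the vertices of a cube. No weights are
needed here.

\begin{proof}[Proof of Theorem~\ref{t:Main}(b)]
Let $s:=2^{r-2}$ and let $v_0,\dots,v_{s-1}$ be the elements of
$\{0,1\}^{r-2}$. For an integer $N\ge2s$, define
\[
R_j:=\{v_j\}\times[N^j]\times[N^{s-1-j}],\qquad
\cF:=R_0\cup\dots\cup R_{s-1}\subset\NN^r.
\]
A lattice point of $\conv(\cF)$ projects to a vertex $v_j$ of the cube.
It therefore lies in the face $\conv(R_j)$, and hence in $R_j$. So $\cF$
is normal of dimension $r$, and we can regard it as a fiber by
Remark~\ref{r:Coordinates}. Every $R_j$ has $n:=N^{s-1}$ points. The sets
$R_0$ and $R_{s-1}$ are segments in different directions, so
$|R_0-R_{s-1}|=n^2$ and $K(\cF)\ge N^{s-1}/s$. In particular,
$K(\cF)\to\infty$ as $N\to\infty$, and $N\le2K(\cF)^{1/(s-1)}$.

Let $\cM$ be the union of the sets $R_i-R_j$ with $|i-j|\le1$. There are
at most $3s$ of them, each has at most $4N^s$ elements, and
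$|R_1-R_0|\ge N^s$. Thus
\[
2|\cF|\le N^s\le|\cM|\le12sN^s.
\]
The lower bound shows that all holding probabilities of the simple walk
are at least $\frac12$.

The fiber graph $\cF(\cM)$ contains the graph $G$ that joins all
distinct points in equal or consecutive rectangles. On functions that
are constant on each rectangle, the Laplacian of $G$ acts as $n$ times
the Laplacian of a path with $s$ nodes. The second smallest eigenvalue
of the latter is $4\sin^2(\frac\pi{2s})\ge4/s^2$. On a function that is
supported on one rectangle and has sum zero, the Laplacian of $G$ acts
as multiplication by $2n$ or $3n$. Its second smallest eigenvalue is
therefore at least $4n/s^2$, and
\[
\gamma(\cF(\cM))\ge\frac{4n}{s^2|\cM|}\ge\frac1{3s^3N}
\ge\frac1{6s^3}\cdot K(\cF)^{-1/(s-1)}.\qedhere
\]
\end{proof}

\begin{example}\label{ex:Skew}
For $r=3$, the fiber $\cF$ above consists of two skew segments with $N$
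points each. A move carries at most one point from one segment to the
other, so $\beta(\cF)\le1/N$. Hence no choice of moves mixes rapidly as
$N\to\infty$, although the dimension is fixed. For $r\ge3$, the product
$\cF':=\cF\times\{0,1\}^{r-3}$ has dimension $r$ and satisfies
$\beta(\cF')\le1/N$ and $K(\cF')\asymp N$. Thus both ends of the range
\[
K(\cF)^{-1}\le\sup_\cM\gamma(\cF(\cM))\lesssim K(\cF)^{-1/(2^{r-2}-1)}
\]
are attained, up to constants, in every dimension $r\ge3$.
\end{example}

\begin{remark}
De Loera and Onn~\cite{DO} showed that every rational polytope
$\{y\ge0:Ay=b\}$ is the bijective image, under a coordinate projection,
of a polytope of three-way tables with fixed line sums, and that this
projection is a bijection on lattice points too. By
Remark~\ref{r:Coordinates}, all examples of this section therefore occur
among the fibers of the no-three-way interaction model, for tables of
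suitable sizes.
\end{remark}

\section{Letting the dimension grow}

Part (a) of Corollary~\ref{c:Characterization} makes no assumption on
the dimension. The reason is that expansion itself bounds the dimension.
For random walk Metropolis chains on $\RR^d$, upper bounds of order
$1/d$ on the gap are known under assumptions on the target and the
proposal~\cite{ALPW}. The estimate for a single move below is the one
behind the theorem of Fill and Janson~\cite{FJ} that linear statistics
of such chains have non-negative autocorrelation. We apply it to all
coordinates at once.

\begin{prop}\label{p:Dimension}
Let $\cF\subset\ZZ^d$ be finite with $|\cF|\ge2$. Then every $\mu$-walk
on $\cF$ satisfies $\gamma(\cF,\mu)\le1/\dim(\cF)$.
\end{prop}
\begin{proof}
Let $\bar u$ be the centroid of $\cF$. Choose the inner product on the
span of $\cF-\bar u$ for which the uniform distribution on $\cF$ has
identity covariance. Summing \eqref{e:Poincare} over orthonormal
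coordinates gives
\[
\gamma(\cF,\mu)\cdot\dim(\cF)\cdot|\cF|\le
\frac12\sum_{m\in\cF-\cF}\mu(m)\cdot|\cF\cap(\cF-m)|\cdot\|m\|^2.
\]
It remains to show that $|\cF\cap(\cF-m)|\cdot\|m\|^2\le2|\cF|$ for
$0\ne m\in\cF-\cF$. The function
$\ell(u):=\langle u-\bar u,m\rangle/\|m\|^2$ satisfies
$\ell(u+m)=\ell(u)+1$ and $\sum_{u\in\cF}\ell(u)^2=|\cF|/\|m\|^2$. Split
$\cF$ into maximal arithmetic progressions with difference $m$. A
progression with $k$ terms has $k-1$ points in $\cF\cap(\cF-m)$, and it
contributes at least $k(k^2-1)/12\ge(k-1)/2$ to this sum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:Characterization}]
Both conditions on $K(\cF_i)$ are sufficient by Remark~\ref{r:Complete}.
If $\dim(\cF_i)\le r$ for all $i$, where $r\ge3$, then
Theorem~\ref{t:Main}(a) gives
\[
K(\cF_i)\le\bigl(C_r/\gamma(\cF_i(\cM_i))\bigr)^{2^{r-2}-1}.
\]
So the conditions are necessary in bounded dimension. By
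Proposition~\ref{p:Dimension}, an expander has bounded dimension.
\end{proof}

\begin{remark}
The simple walk on $\{0,1\}^r$ with the unit vectors as moves has gap
$1/r$, so Proposition~\ref{p:Dimension} is sharp. These walks mix
rapidly although $K(\{0,1\}^r)=(3/2)^r$. Hence the bound on the
dimension cannot be dropped from Corollary~\ref{c:Characterization}(b).
The map $u\mapsto\sum_i3^iu_i$ carries the cube to a subset of $\ZZ$ with
the same doubling constant and, with the moves $3^i$, the same fiber
graph. Thus normality cannot be dropped from Theorem~\ref{t:Main}(a) or
Corollary~\ref{c:Characterization}(b) either.
\end{remark}

We close with the two families of growing dimension that are discussed
in~\cite[Section~5]{W}.

\begin{example}
The $n\times n$ permutation matrices form a fiber of dimension
$(n-1)^2$ of the independence model. By Proposition~\ref{p:Dimension},
every set of moves has gap at most $(n-1)^{-2}$ on it. So although the
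symmetric groups have Cayley graphs that are expanders~\cite{K}, no
fiber graphs on the permutation matrices are.
\end{example}

\begin{example}
Let $\mathbf 1\in\NN^k$ be the all-ones vector, and consider the fiber
\[
\cF_k:=\{(x,x',y,y',a,a')\in\NN^{4k+2}:
x+x'=a\mathbf 1,\ y+y'=a'\mathbf 1,\ a+a'=1\}.
\]
It is shown in~\cite[Section~5]{W} that the Graver bases do not mix
rapidly on $(\cF_k)_{k\in\NN}$. In fact, no sets of moves do. The points
with $a=1$ and those with $a'=1$ form two halves of size $2^k$, and the
difference of two points from different halves determines both points.
Hence $\beta(\cF_k)\le2^{-k}$, and by Lemma~\ref{l:Cut} every gap is at
most $4/|\cF_k|$.
\end{example}

\end{document}
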